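# THE EXACT RANGE OF NONNEGATIVE INERTIA IN A MANN-TYPE METHOD FOR MONOTONE HAMMERSTEIN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ and $K$ be maximal monotone, possibly set-valued, maps defined on the whole of a real Hilbert space, and suppose that $0\in u+KFu$ has a solution. We consider the coupled inertial algorithm of Nnakwe, Izuchukwu and Ifebude with arbitrary inertial parameters $\beta_n\ge 0$, and put $\tau_n=1+\beta_{n+1}+\beta_{n+1}\beta_{n+2}+\cdots$. Suppose that the regularization parameters $\theta_n\in(0,1]$ tend to zero and have bounded variation. We prove that positive step sizes giving strong convergence for all such problems exist *if and only if* $\sum\theta_n^2/\tau_n=+\infty$. Consequently, a nonnegative inertial sequence can be used, with suitable $\theta_n$, exactly when every $\tau_n$ is finite. This includes every constant in $[0,1)$ and Nesterov's sequence $(n-1)/(n+2)$. No continuity or boundedness of $F$ and $K$ is assumed. The step sizes are explicit and contain a cap, which acts only finitely many times. An example shows that the earlier theorem, which has no cap, fails as stated.

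*Key words and phrases.* Monotone maps, Hammerstein equations, inertial algorithms, strong convergence.

2020 *Mathematics Subject Classification.* Primary: 47J25, 47H30. Secondary: 47H05, 65J15.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. A map $A:\mathcal H\to2^{\mathcal H}$, with domain $D(A)=\{x:Ax\ne\emptyset\}$, is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. It is *bounded* if it carries bounded sets into bounded sets. The zeros of $A$ are the equilibria of the evolution inclusion $0\in u'(t)+Au(t)$.

Monotone maps also arise from the Hammerstein integral equation
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0,$$
to which many semilinear boundary value problems are reduced by means of a Green's function (see, e.g., [19]). Writing $K$ for the integral operator and $F$ for the superposition operator, one obtains $u+KFu=0$. To allow for discontinuous nonlinearities, we work with the inclusion
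$$0\in u+KFu. \tag{1.1}$$
We call $(u,v)$ a *solution pair* of (1.1) if $v\in Fu$ and $-u\in Kv$.

Chidume and Zegeye [12] approximated solution pairs, for bounded monotone maps, by a coupled form of the regularized iteration of Bruck [10] and of Bakushinskii and Polyak [6]. Ofoedu and Onyi [18] studied a related scheme for Lipschitz maps. Bello, Omojola and Yahaya [8] introduced an inertial algorithm for (1.1) with bounded maximal monotone maps. More recently, Nnakwe, Izuchukwu and Ifebude [17] considered the algorithm
$$\begin{cases}y_n=u_n+\beta_n(u_n-u_{n-1}),\quad z_n=v_n+\beta_n(v_n-v_{n-1}),\\ u_{n+1}=(1-\xi_n\theta_n)y_n-\xi_n(Fy_n-z_n),\\ v_{n+1}=(1-\xi_n\theta_n)z_n-\xi_n(Kz_n+y_n),\end{cases}\tag{1.2}$$
and stated the following result.

**Theorem 1.1** (as stated in [17, Theorem 3.1]). *Let $F,K:\mathcal H\to\mathcal H$ be everywhere defined and maximal monotone, and let $u+KFu=0$ be solvable. Suppose that $\xi_n,\theta_n,\beta_n\in(0,1)$ satisfy, for some $\gamma_0>0$,*
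$$\theta_n\to0,\quad\sum\xi_n\theta_n=+\infty,\quad\frac{\xi_n}{\theta_n}\to0,\quad\frac{\theta_{n-1}-\theta_n}{\xi_n\theta_n^2}\to0,\quad\beta_n\le\gamma_0\xi_n^3\theta_n,\quad\xi_n\le\gamma_0\theta_n.\tag{1.3}$$
*Then the sequence $\{u_n\}$ given by (1.2) converges strongly to a solution.*

*Remark* 1.1. Condition (1.3) forces $\beta_n\to0$. Moreover, Theorem 1.1 needs a correction: with the parameters proposed in [17], Algorithm (1.2) can diverge on the real line (Example 4.1).

Inertial terms go back to Polyak [20], who used constant coefficients, and to Nesterov [15], whose coefficients tend to $1$. For maximal monotone maps, coefficients tending to $1$ were treated by Attouch and Peypouquet [5] and by Attouch and Cabot [3], using resolvents. Explicit methods with such coefficients are known for Lipschitz monotone maps, with a correction term [9], and for Lipschitz gradients, with Tikhonov regularization [14]. The recent work closest to (1.2) is that of Qu, Staudigl and Peypouquet [21]. Their regularized inertial scheme also contains backward and penalty terms, which we do not consider. They require a Lipschitz forward map and nonincreasing coefficients bounded by a constant less than $1/3$.

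These results raise the question of how much inertia a scheme of the form (1.2) can tolerate. For $\beta_n\ge0$, the answer depends on the numbers
$$\tau_n:=1+\sum_{j=1}^{+\infty}\beta_{n+1}\beta_{n+2}\cdots\beta_{n+j}\in[1,+\infty],\qquad n\ge0.\tag{1.4}$$
For solvable problems with everywhere defined maximal monotone $F$ and $K$, and for $\theta_n\in(0,1]$, we prove the following.

1. Let $\theta_n\to0$ with bounded variation. With an explicit cap on the step, the algorithm converges strongly whenever all $\tau_n$ are finite, $\sum\tau_n\xi_n\theta_n=+\infty$ and $\tau_n^2\xi_n/\theta_n\to0$. The capped algorithm also converges under (1.3). For maps of linear growth, the cap is unnecessary (Theorem 3.1 and Remark 3.1).
2. For such $\theta_n$, positive steps giving convergence for all problems exist if and only if $\sum\theta_n^2/\tau_n=+\infty$. If this series converges, one fixed linear equation in the plane defeats every choice of positive steps, adaptive or not (Theorems 3.2 and 3.3).
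3. A sequence $\beta_n\ge0$ can be used with some choice of the other parameters if and only if all $\tau_n$ are finite (Corollary 3.1).

To our knowledge, these criteria are new. We also know of no earlier strong convergence theorem for a scheme of the form (1.2) that allows $\beta_n\to1$ for general monotone maps.

Several of our tools are borrowed. The numbers (1.4) and the associated extrapolated sequence are used by Attouch and Cabot [2, 3]. Scaling a step by the size of the operator value is a classical device (see [16, 1]), and quasi-boundedness was already invoked for this problem in [17]. Step 2 of the proof of Theorem 3.1 is a discrete form of an argument of Cominetti, Peypouquet and Sorin [13]. Plane rotations are the usual test for inertial methods applied to nonpotential maps [4, 5].

## 2. Preliminaries

Let $\mathcal Q=\mathcal H\times\mathcal H$, with $\|(u,v)\|^2=\|u\|^2+\|v\|^2$. We use the conventions $1/\infty=0$ and $0\cdot\infty=0$. A real sequence $\{\theta_n\}$ has *bounded variation* if $\sum|\theta_{n+1}-\theta_n|<+\infty$. Every bounded monotone sequence has this property.

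**Definition 2.1.** Problem (1.1) is *admissible* if it has a solution and $F,K:\mathcal H\to2^{\mathcal H}$ are maximal monotone with $D(F)=D(K)=\mathcal H$.

**Lemma 2.1** ([23]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n+c_n$ for all large $n$, where $\sigma_n\in[0,1]$, $\sum\sigma_n=+\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<+\infty$. Then $a_n\to0$.*

**Lemma 2.2** ([7], [22]). *Let $A$ be maximal monotone on a real Hilbert space. Then $I+\lambda A$ is onto for every $\lambda>0$, the set $A^{-1}(0)$ is closed and convex, and $A$ is locally bounded at each interior point of $D(A)$. If $a_n\in Ax_n$, $x_n\rightharpoonup x$ and $a_n\to0$, then $0\in Ax$.*

**Lemma 2.3.** *For an admissible problem, the map $A(u,v):=(Fu-v)\times(Kv+u)$ is maximal monotone, $D(A)=\mathcal Q$, and $A^{-1}(0)$ is the set of solution pairs.*

*Proof.* The map $A$ is the sum of the maximal monotone map $F\times K$ and the bounded skew linear map $(u,v)\mapsto(-v,u)$. Such a sum is maximal monotone [7]. The other assertions are immediate. □

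The next lemma is a quantitative form of quasi-boundedness (cf. [19]).

**Lemma 2.4.** *Let $A$ be monotone with $D(A)=\mathcal Q$. Let $w^*\in\mathcal Q$ and $\rho,M>0$ be such that $\|a'\|\le M$ whenever $a'\in Ax$ and $\|x-w^*\|\le2\rho$. If $a\in Aq$ and $\|f-w^*\|\le\rho$, then*
$$\rho\|a\|\le\langle a,q-f\rangle+M(\|q-f\|+\rho).$$

*Proof.* We may assume that $a\ne0$. Put $x=f+\rho a/\|a\|$ and take $a'\in Ax$. Then
$$\langle a,q-f\rangle-\rho\|a\|=\langle a,q-x\rangle\ge\langle a',q-x\rangle\ge-M(\|q-f\|+\rho).\qquad\square$$

By (1.4),
$$\tau_{n-1}=1+\beta_n\tau_n,\qquad n\ge1.\tag{2.1}$$
Hence either all $\tau_n$ are finite, or $\tau_n=+\infty$ for all large $n$.

**Lemma 2.5.** *Let $T_n\in[1,+\infty)$ satisfy $T_{n-1}=1+\beta_nT_n$ for $n\ge1$. Then $T_n=\tau_n$ for all $n$ if and only if $\sum1/T_n=+\infty$. In particular, $\sum1/\tau_n=+\infty$ whenever all $\tau_n$ are finite.*

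*Proof.* Iterating the recursion and using $\beta_{k+1}T_{k+1}=T_k(1-1/T_k)$, we obtain, for $m>n$,
$$T_n=1+\sum_{j=1}^{m-n-1}\beta_{n+1}\cdots\beta_{n+j}+T_n\prod_{k=n}^{m-1}\Big(1-\frac1{T_k}\Big).$$
The product tends to $0$ as $m\to+\infty$, for every $n$, exactly when $\sum1/T_k=+\infty$. □

**Lemma 2.6.** *Let all $\tau_n$ be finite. Suppose that $q_n=w_n+\beta_n(w_n-w_{n-1})$ and $w_{n+1}=q_n-s_nh_n$ in $\mathcal Q$, and let $\{f_n\}\subset\mathcal Q$ be arbitrary. Put*
$$b_n=\beta_n\tau_n(w_n-w_{n-1}),\quad p_n=w_n+b_n,\quad g_n=\tau_ns_nh_n,\quad\delta_n=f_n-f_{n+1},$$
*and $E_n=\|p_n-f_n\|^2+\|b_n\|^2$. Then $\|p_n-q_n\|\le\|b_n\|$, and*
$$E_{n+1}\le E_n-\frac{\|b_n\|^2}{2\tau_n}-2\langle g_n-\delta_n,q_n-f_{n+1}\rangle+6\tau_n\big(\|g_n\|^2+\|\delta_n\|^2\big),\tag{2.2}$$
$$E_n\le3\|q_n-f_{n+1}\|^2+4\|b_n\|^2+3\|\delta_n\|^2.\tag{2.3}$$

*Proof.* Write $\alpha=1/\tau_n\in(0,1]$. We have $\tau_n(w_{n+1}-w_n)=b_n-g_n$ and, by (2.1), $b_{n+1}=(\tau_n-1)(w_{n+1}-w_n)$. Hence
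$$p_{n+1}=p_n-g_n,\qquad b_{n+1}=(1-\alpha)b_n-\alpha(\tau_n-1)g_n,\qquad p_n-q_n=(1-\alpha)b_n.$$
In particular, $p_n-f_n=(q_n-f_{n+1})+(1-\alpha)b_n-\delta_n$, which gives (2.3). By convexity of $\|\cdot\|^2$,
$$\|b_{n+1}\|^2\le(1-\alpha)\|b_n\|^2+\tau_n\|g_n\|^2.$$
Since $p_{n+1}-f_{n+1}=(p_n-f_n)-(g_n-\delta_n)$, we also have
$$\begin{aligned}\|p_{n+1}-f_{n+1}\|^2={}&\|p_n-f_n\|^2-2\langle g_n-\delta_n,q_n-f_{n+1}\rangle\\&-2(1-\alpha)\langle g_n-\delta_n,b_n\rangle+\|g_n\|^2-\|\delta_n\|^2.\end{aligned}$$
Add the last two relations and use
$$2|\langle g_n-\delta_n,b_n\rangle|\le\tfrac\alpha2\|b_n\|^2+4\tau_n(\|g_n\|^2+\|\delta_n\|^2).$$
This gives (2.2). □

## 3. Main Results

Throughout this section, $\beta_n\ge0$ and $\theta_n\in(0,1]$. For step sizes $s_n>0$, consider the algorithm
$$\begin{cases}(u_0,v_0),(u_1,v_1)\in\mathcal H\times\mathcal H,\\ y_n=u_n+\beta_n(u_n-u_{n-1}),\quad z_n=v_n+\beta_n(v_n-v_{n-1}),\\ \varphi_n\in Fy_n,\quad\psi_n\in Kz_n\quad\text{(chosen arbitrarily)},\\ u_{n+1}=(1-s_n\theta_n)y_n-s_n(\varphi_n-z_n),\\ v_{n+1}=(1-s_n\theta_n)z_n-s_n(\psi_n+y_n),\qquad n\ge1.\end{cases}\tag{3.1}$$
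The choice $s_n=\xi_n$ gives (1.2). When all $\tau_n$ are finite and $\xi_n>0$, we define the *capped steps* by
$$s_n=\min\Big\{\xi_n,\frac{\theta_n}{\tau_n^2\|h_n\|}\Big\},\qquad h_n:=(\varphi_n-z_n+\theta_ny_n,\ \psi_n+y_n+\theta_nz_n),\tag{3.2}$$
with $s_n=\xi_n$ if $h_n=0$. The cap needs no further evaluation of $F$ or $K$.

In Theorem 3.1, all $\tau_n$ are finite and the parameters satisfy:

(C1) $\theta_n\to0$ and $\sum\tau_n\xi_n\theta_n=+\infty$;

(C2) $\varepsilon_n:=\tau_n^2\xi_n/\theta_n\to0$;

(C3) $\{\theta_n\}$ has bounded variation, or $|\theta_n-\theta_{n-1}|/(\tau_n\xi_n\theta_n)\to0$.

For instance, one may take $\theta_n=(n+1)^{-1/9}$ and $\xi_n=(n+1)^{-1/3}$, as in [17], together with any $\beta_n\ge0$ such that $\sup\beta_n<1$. Choices with $\beta_n\to1$ are given in Section 4.

**Theorem 3.1.** *Let (1.1) be admissible, let all $\tau_n$ be finite, and let (C1)–(C3) hold. Then the sequence $\{(u_n,v_n)\}$ generated by (3.1)–(3.2) converges strongly to the solution pair $(u^*,v^*)$ of least norm, and $s_n=\xi_n$ for all large $n$.*

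*Suppose, in addition, that $F$ and $K$ have linear growth: for some $C_0$, we have $\|\varphi\|\le C_0(1+\|x\|)$ whenever $\varphi\in Fx\cup Kx$. Then the same convergence holds with $s_n=\xi_n$ for all $n$.*

*Proof.* Let $A$ be the map of Lemma 2.3, and let $w^*=(u^*,v^*)$ be its zero of least norm. By Lemma 2.2, we can fix $\rho$ and $M$ as in Lemma 2.4. Put $w_n=(u_n,v_n)$ and $q_n=(y_n,z_n)$. Then
$$w_{n+1}=q_n-s_nh_n,\qquad h_n=a_n+\theta_nq_n,\qquad a_n\in Aq_n,$$
so Lemma 2.6 applies, and we use its notation. Put $\lambda_n=\tau_n\xi_n$ and $\mu_n=\tau_ns_n$. Then
$$\mu_n\theta_n\le\lambda_n\theta_n\le\varepsilon_n/\tau_n.\tag{3.3}$$
We proceed in three steps.

**Step 1.** *The sequences $\{w_n\}$ and $\{q_n\}$ are bounded.*

Take $f_n\equiv w^*$ in Lemma 2.6. Put $r_n=\|q_n-w^*\|$ and $\pi_n=\langle a_n,q_n-w^*\rangle\ge0$. By Lemma 2.4, there is a constant $C$ such that
$$\|h_n\|\le C(1+r_n+\pi_n),\qquad n\ge1.$$
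Let $\kappa_n=\tau_n^2s_n$. By (3.2), $\kappa_n\le\varepsilon_n\theta_n$ and $\kappa_n\|h_n\|\le\theta_n$. Therefore,
$$\kappa_n\|h_n\|^2\le C\theta_n\pi_n+C\kappa_n\|h_n\|(1+r_n)\le C\theta_n\pi_n+\tfrac12\kappa_n\|h_n\|^2+C^2\varepsilon_n\theta_n(1+r_n^2).$$
Since $\theta_n\to0$ and $\varepsilon_n\to0$, it follows that, for all large $n$,
$$6\kappa_n\|h_n\|^2\le2\pi_n+\tfrac12\theta_n(1+r_n^2).\tag{3.4}$$
We also have $\tau_n\|g_n\|^2=\mu_n\kappa_n\|h_n\|^2$ and
$$2\langle h_n,q_n-w^*\rangle\ge2\pi_n+\theta_n(r_n^2-\|w^*\|^2).$$
Substitution in (2.2) gives, for large $n$,
$$E_{n+1}\le E_n-\frac{\|b_n\|^2}{2\tau_n}-\tfrac12\mu_n\theta_nr_n^2+\mu_n\theta_n\big(\|w^*\|^2+\tfrac12\big).$$
By (2.3), $r_n^2\ge\frac13E_n-\frac43\|b_n\|^2$. By (3.3), $\frac23\mu_n\theta_n\le1/(2\tau_n)$ for large $n$. Hence, for large $n$,
$$E_{n+1}\le\big(1-\tfrac16\mu_n\theta_n\big)E_n+\mu_n\theta_n\big(\|w^*\|^2+\tfrac12\big)\le\max\{E_n,\,6\|w^*\|^2+3\}.$$
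Thus $\{p_n\}$ and $\{b_n\}$ are bounded, and so are $\{w_n\}$ and $\{q_n\}$.

**Step 2.** *An auxiliary implicit sequence converges to $w^*$.*

Put $f_1=w^*$. By Lemma 2.2, we can define $f_{n+1}$ recursively by
$$\eta_n:=\frac{f_n-f_{n+1}}{\lambda_n}\in Af_{n+1}+\theta_nf_{n+1}.$$
We show that $\eta_n\to0$ and $f_n\to w^*$.

Let $c_n=\eta_n-\theta_nf_{n+1}\in Af_{n+1}$ and $\Delta_n=\|f_n-w^*\|$. We have $\langle c_n,f_{n+1}-w^*\rangle\ge0$ and $2\langle f_n-f_{n+1},f_{n+1}-w^*\rangle\le\Delta_n^2-\Delta_{n+1}^2$. Hence
$$(1+2\lambda_n\theta_n)\Delta_{n+1}^2\le\Delta_n^2+2\lambda_n\theta_n\langle w^*,w^*-f_{n+1}\rangle.\tag{3.5}$$
This implies $(1+\lambda_n\theta_n)\Delta_{n+1}^2\le\Delta_n^2+\lambda_n\theta_n\|w^*\|^2$. By induction, $\Delta_n\le\|w^*\|$, and so $\|f_n\|\le2\|w^*\|$.

For $n\ge2$, monotonicity and $f_{n+1}-f_n=-\lambda_n\eta_n$ give $\langle c_n-c_{n-1},\eta_n\rangle\le0$. Since
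$$c_n-c_{n-1}=(1+\lambda_n\theta_n)\eta_n-\eta_{n-1}-(\theta_n-\theta_{n-1})f_n,$$
we obtain
$$(1+\lambda_n\theta_n)\|\eta_n\|\le\|\eta_{n-1}\|+2\|w^*\|\,|\theta_n-\theta_{n-1}|.$$
Here $\lambda_n\theta_n\to0$ and $\sum\lambda_n\theta_n=+\infty$. Under either alternative in (C3), Lemma 2.1 with $\sigma_n=\lambda_n\theta_n/(1+\lambda_n\theta_n)$ yields $\eta_n\to0$.

It follows that $c_n\to0$, so every weak cluster point of $\{f_n\}$ lies in $A^{-1}(0)$. As $w^*$ is the projection of $0$ onto this set, $\limsup\langle w^*,w^*-f_{n+1}\rangle\le0$. Now (3.5) and Lemma 2.1 give $f_n\to w^*$.

**Step 3.** *The sequence $\{w_n\}$ converges strongly to $w^*$.*

Apply Lemma 2.6 with the sequence $\{f_n\}$ of Step 2. Now put $r_n=\|q_n-f_{n+1}\|$, and choose $B>0$ such that $r_n\le B$ and $\|q_n\|\le B$ for all $n$. Let $\hat h_n=(s_n/\xi_n)h_n$. Then
$$g_n=\lambda_n\hat h_n,\qquad\delta_n=\lambda_n\eta_n,\qquad\|\hat h_n\|=\min\{\|h_n\|,1/\varepsilon_n\}.$$
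Since $\tau_n\lambda_n=\varepsilon_n\theta_n$, inequality (2.2) reads
$$E_{n+1}\le E_n-\frac{\|b_n\|^2}{2\tau_n}-\lambda_n\Gamma_n+6\lambda_n\theta_n\varepsilon_n\|\eta_n\|^2,\tag{3.6}$$
where
$$\Gamma_n:=2\langle\hat h_n-\eta_n,q_n-f_{n+1}\rangle-6\varepsilon_n\theta_n\|\hat h_n\|^2.$$
For large $n$ we have $\|f_{n+1}-w^*\|\le\rho$, and Lemma 2.4 gives
$$\langle h_n,q_n-f_{n+1}\rangle\ge\rho\|h_n\|-C_1,\qquad C_1:=(M+B)(B+\rho).\tag{3.7}$$
Put $R=2C_1/\rho$.

**Claim.** For all large $n$, $\Gamma_n\ge2\theta_nr_n^2-6\varepsilon_n\theta_nR^2$.

Take $n$ so large that (3.7) holds, $1/\varepsilon_n\ge R$ and $6\theta_n\le\rho$. If $\|h_n\|\le R$, then $\hat h_n=h_n$. Monotonicity of $A$ gives $\langle h_n-\eta_n,q_n-f_{n+1}\rangle\ge\theta_nr_n^2$, and the claim follows.

If $\|h_n\|>R$, then (3.7) gives $2\langle h_n,q_n-f_{n+1}\rangle\ge\rho\|h_n\|$. The same inequality holds for the positive multiple $\hat h_n$ of $h_n$. Since $R\le\|\hat h_n\|\le1/\varepsilon_n$, we get
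$$\Gamma_n\ge(\rho-6\theta_n)R-2B\|\eta_n\|.$$
The right side tends to $\rho R>0$, so it exceeds $2\theta_nB^2$ for large $n$. This proves the claim.

By (2.3), $2r_n^2\ge\frac23E_n-\frac83\|b_n\|^2-2\|\delta_n\|^2$. By (3.3), $\frac83\lambda_n\theta_n\le1/(2\tau_n)$ for large $n$. Thus (3.6) and the claim give, for large $n$,
$$E_{n+1}\le\big(1-\tfrac23\lambda_n\theta_n\big)E_n+\lambda_n\theta_n\Big[2\|\delta_n\|^2+6\varepsilon_n\big(R^2+\|\eta_n\|^2\big)\Big].$$
The bracket tends to $0$, so $E_n\to0$ by Lemma 2.1. Hence $b_n\to0$, and $p_n$, $w_n$ and $q_n$ all tend to $w^*$. In particular, $\|h_n\|\le M+B\le1/\varepsilon_n$ for large $n$, which means that $s_n=\xi_n$.

Finally, suppose that $F$ and $K$ have linear growth and that $s_n\equiv\xi_n$. In Step 1 we then have $\|h_n\|\le C(1+r_n)$ and $\kappa_n=\varepsilon_n\theta_n$. So (3.4) holds for large $n$, and the rest of Step 1 is unchanged. Hence $\{h_n\}$ is bounded, and $s_n=\xi_n$ satisfies (3.2) for large $n$. This is all that Step 3 uses. □

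*Remark* 3.1. Under (1.3), $\beta_n\to0$. Hence all $\tau_n$ are finite, $\tau_n\to1$, and (C1)–(C3) hold. Theorem 3.1 therefore covers every choice of parameters allowed in Theorem 1.1.

We turn to necessary conditions. Identify $\mathbb R^2$ with $\mathbb C$. For $\omega\ge200$, consider the test problem
$$Fu=Ku=-i(\omega-1)u,\qquad u_0=u_1=1,\quad v_0=v_1=i.\tag{$P_\omega$}$$
The maps $F$ and $K$ are linear and skew, hence maximal monotone. Since $u+KFu=(1-(\omega-1)^2)u$, the only solution is $u=0$.

**Theorem 3.2.** *Let $\omega\ge200$, and apply (3.1) to $(P_\omega)$ with arbitrary $\beta_n\ge0$, $\theta_n\in(0,1]$ and $s_n>0$.*

(a) *If $\{u_n\}$ is bounded, then all $\tau_n$ are finite.*

*If $u_n\to0$ and $\{\theta_n\}$ has bounded variation, then also:*

(b) $\sum\theta_n^2/\tau_n=+\infty$;

(c) $\sum\tau_ns_n\theta_n=+\infty$;

(d) *$\tau_n^2s_n/\theta_n<8/\omega^2$ for infinitely many $n$.*

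*Proof.* By induction, $v_n=iu_n$ and
$$u_{n+1}=(1-s_n\zeta_n)y_n,\qquad\zeta_n:=\theta_n-i\omega.$$
Since $|1-s_n\zeta_n|^2\ge1-\theta_n^2/|\zeta_n|^2\ge\frac12$, we have
$$|y_n|^2\le2|u_{n+1}|^2.\tag{3.8}$$

**Step 1.** *Two one-step inequalities.*

Put $d_n=u_n-u_{n-1}$, $X_n=\beta_n|d_n|$ and $Y_n=s_n|\zeta_n||y_n|$. Define
$$W_n=\operatorname{Im}(\bar u_{n-1}u_n),\qquad V_n(t)=|u_n|^2-|u_{n-1}|^2+tW_n.$$
Note that $W_n=\operatorname{Im}(\bar u_nd_n)=\operatorname{Im}(\bar y_nd_n)$. Expanding squares gives
$$|y_n|^2=|u_n|^2+\beta_nV_n(0)+\beta_n|d_n|^2+X_n^2,\qquad|u_{n+1}|^2=(1-2s_n\theta_n)|y_n|^2+Y_n^2.$$
From $u_n=y_n-\beta_nd_n$, we also get
$$W_{n+1}=\beta_nW_n+s_n\omega|y_n|^2+s_n\beta_n\operatorname{Im}(\zeta_n\bar d_ny_n).$$
The last term has modulus at most $X_nY_n$. Consequently, for $t\ge0$,
$$V_{n+1}(t)\ge\beta_nV_n(t)+\beta_n|d_n|^2+s_n(t\omega-2\theta_n)|y_n|^2+X_n^2+Y_n^2-tX_nY_n,\tag{3.9}$$
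$$W_{n+1}\le|y_n|(X_n+Y_n)+X_nY_n.\tag{3.10}$$

**Step 2.** *Proof of* (a).

Put $t_*=4/\omega\le1/50$. Fix $t\in[t_*,2]$ and write $V_n=V_n(t)$. By (3.9),
$$V_{n+1}\ge\beta_n\big(V_n+|d_n|^2\big)+2s_n|y_n|^2.\tag{3.11}$$
Since $V_1=0$ and $y_1=1$, we have $V_2>0$. Suppose that $V_n>0$. Then $u_n\ne0$, by the definition of $V_n$. Either $\beta_n>0$, or $y_n=u_n\ne0$, and in both cases (3.11) gives $V_{n+1}>0$. Thus $V_n>0$ and $u_n\ne0$ for all $n\ge2$.

Let $\{u_n\}$ be bounded, and put $B_n=\sup_{k\ge n-1}|u_k|>0$. For $k\ge n\ge2$, we have $V_k\le4B_n|d_k|$ and $V_k\le3B_n^2$. By (3.11), $V_{k+1}\ge\beta_k\big(V_k+V_k^2/(16B_n^2)\big)$. Hence
$$\frac{\beta_k}{V_{k+1}}\le\frac1{V_k}-\frac1{16B_n^2+V_k}\le\frac1{V_k}-\frac1{19B_n^2}.$$
Iterating from $k=n$, we obtain
$$\frac1{V_n}\ge\frac{1+\beta_n+\beta_n\beta_{n+1}+\cdots}{19B_n^2}=\frac{\tau_{n-1}}{19B_n^2},\qquad n\ge2.$$
Together with (2.1), this proves (a).

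We have also shown that $0<\tau_{n-1}V_n(t)\le19B_n^2$ for $t\in[t_*,2]$. Now $W_n=V_n(2)-V_n(1)$ and $V_n(t)=V_n(t_*)-(t_*-t)W_n$. Since $19t_*<\frac12$, it follows that, for $n\ge2$ and $t\in[0,t_*]$,
$$\tau_{n-1}|W_n|\le19B_n^2,\qquad-\tfrac12B_n^2\le\tau_{n-1}V_n(t)\le20B_n^2.\tag{3.12}$$

**Step 3.** *Proof of* (b)–(d).

For $t\in[0,t_*]$, define
$$L_n(t)=|u_n|^2+(\tau_{n-1}-1)V_n(t).$$
Then $L_{n+1}(t)=|u_n|^2+\tau_nV_{n+1}(t)-tW_{n+1}$. Using (2.1), (3.9), (3.10), $t\le\frac12$ and $\tau_n\ge1$, we find
$$L_{n+1}(t)-L_n(t)\ge\tau_ns_n(t\omega-2\theta_n)|y_n|^2+\tau_n(X_n^2+Y_n^2-X_nY_n)-t|y_n|(X_n+Y_n).$$
Since $X_n^2+Y_n^2-X_nY_n\ge\frac14(X_n+Y_n)^2$, completing the square gives
$$L_{n+1}(t)-L_n(t)\ge G_n(t)|y_n|^2,\qquad G_n(t):=\tau_ns_n(t\omega-2\theta_n)-\frac{t^2}{\tau_n}.\tag{3.13}$$
Suppose that one of (b)–(d) fails. We choose $t_n\in[0,t_*]$ as follows.

- If (b) fails, take $t_n=2\theta_n/\omega$. Then $G_n(t_n)=-4\theta_n^2/(\omega^2\tau_n)$.
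- If (c) fails, take $t_n=0$. Then $G_n(t_n)=-2\tau_ns_n\theta_n$.
- If (d) fails, take $t_n=4\theta_n/\omega$. Then $G_n(t_n)=(2\theta_n/\tau_n)(\tau_n^2s_n-8\theta_n/\omega^2)\ge0$ for large $n$.

In each case, $\{t_n\}$ has bounded variation and the negative parts of $G_n(t_n)$ are summable. Hence the numbers
$$\gamma_n:=2\max\{0,-G_n(t_n)\}+19|t_{n+1}-t_n|$$
have a finite sum. By (3.12), $|L_{n+1}(t_{n+1})-L_{n+1}(t_n)|\le19|t_{n+1}-t_n|B_n^2$. Together with (3.8) and (3.13), this yields
$$L_{n+1}(t_{n+1})\ge L_n(t_n)-\gamma_nB_n^2,\qquad n\ge2.\tag{3.14}$$

Since $u_n\to0$, every tail of $\{|u_n|\}$ attains its supremum. We can therefore choose $N\ge2$ with $|u_{N-1}|=B_N$ and $\sum_{n\ge N}\gamma_n\le\frac14$. By (3.12),
$$L_N(t_N)=|u_{N-1}|^2+V_N(0)+(\tau_{N-1}-1)V_N(t_N)\ge\tfrac12B_N^2.$$
As $\{B_n\}$ is nonincreasing, (3.14) gives $L_n(t_n)\ge\frac14B_N^2>0$ for all $n\ge N$. But (3.12) also gives $L_n(t_n)\le21B_n^2\to0$, a contradiction. □

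We call Algorithm (3.1)–(3.2) *universally convergent* if $\{u_n\}$ converges strongly to a solution for every admissible problem in every real Hilbert space, for all starting points and all choices of $\varphi_n,\psi_n$.

**Theorem 3.3.** *Let $\beta_n\ge0$, and let $\theta_n\in(0,1]$ tend to zero and have bounded variation. The following are equivalent.*

(i) $\displaystyle\sum_{n=1}^{+\infty}\frac{\theta_n^2}{\tau_n}=+\infty$.

(ii) *All $\tau_n$ are finite, and Algorithm (3.1)–(3.2) is universally convergent for some positive sequence $\{\xi_n\}$.*

(iii) *There are steps $s_n>0$ for which (3.1), applied to $(P_{200})$, gives $u_n\to0$.*

*When (i) holds, one may take*
$$\xi_n=\frac{\theta_n}{\tau_n^2\sqrt{S_n}},\qquad S_n=1+\sum_{k=1}^n\frac{\theta_k^2}{\tau_k}.\tag{3.15}$$

*Proof.* Assume (i). By the observation after (2.1), all $\tau_n$ are finite. With (3.15), we have $\varepsilon_n=S_n^{-1/2}\to0$ and
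$$\tau_n\xi_n\theta_n=\frac{S_n-S_{n-1}}{\sqrt{S_n}}\ge\sqrt{S_n}-\sqrt{S_{n-1}}.\tag{3.16}$$
Thus (C1)–(C3) hold, and Theorem 3.1 gives (ii). Clearly (ii) implies (iii). By Theorem 3.2(b), (iii) implies (i). □

**Corollary 3.1.** *Let $\beta_n\ge0$. If all $\tau_n$ are finite, then Algorithm (3.1)–(3.2) is universally convergent with*
$$\theta_n=\Big(1+\sum_{k=1}^n\frac1{\tau_k}\Big)^{-1/4}$$
*and $\xi_n$ as in (3.15). Otherwise, the iterates of (3.1) for $(P_{200})$ are unbounded for every choice of $\theta_n\in(0,1]$ and $s_n>0$.*

*Proof.* In the first case, $\theta_n$ decreases to $0$ by Lemma 2.5. As in (3.16), $\theta_n^2/\tau_n\ge\theta_n^{-2}-\theta_{n-1}^{-2}$. Hence Theorem 3.3(i) holds. The second assertion is Theorem 3.2(a). □

**Corollary 3.2.** *Let all $\tau_n$ be finite, and let $\theta_n\in(0,1]$ tend to zero and have bounded variation. Suppose that $\varepsilon_n=\tau_n^2\xi_n/\theta_n$ has a limit in $[0,+\infty]$. Then Algorithm (3.1)–(3.2) is universally convergent if and only if (C1) and (C2) hold.*

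*Proof.* Sufficiency is Theorem 3.1. Conversely, assume universal convergence. Since $s_n\le\xi_n$, Theorem 3.2(c) gives (C1).

Suppose that $\lim\varepsilon_n>c>0$, and choose $\omega\ge200$ with $8/\omega^2<c$. For $(P_\omega)$ we have $u_n\to0$, so $h_n\to0$ by (3.8). Hence
$$\tau_n^2s_n/\theta_n=\min\{\varepsilon_n,1/\|h_n\|\}\ge c$$
for large $n$. This contradicts Theorem 3.2(d). □

## 4. Examples

The first example shows that the cap cannot in general be omitted.

*Example* 4.1. Let $\mathcal H=\mathbb R$, $Fu=u^3$ and $K=0$. Take the parameters proposed in [17], namely
$$\theta_n=(n+1)^{-1/9},\qquad\xi_n=(n+1)^{-1/3},\qquad\beta_n=(n+1)^{-10/9}.$$
They satisfy (1.3) with $\gamma_0=1$. Start (1.2) at $u_0=v_0=v_1=0$ and $u_1=10$. We claim that
$$|u_n|\ge10\cdot5^{n-1},\qquad\max\{|u_{n-1}|,|v_{n-1}|,|v_n|\}\le\tfrac12|u_n|.$$
This holds for $n=1$. If it holds for $n$, then $|y_n|\ge|u_n|$, $|z_n|\le\frac32|y_n|$ and $\xi_ny_n^2\ge50$. Therefore,
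$$|u_{n+1}|\ge\big(\xi_ny_n^2-\tfrac52\big)|y_n|\ge5|y_n|,\qquad|v_{n+1}|\le\tfrac52|y_n|,$$
which proves the claim for $n+1$. Thus $|u_n|\to+\infty$, contrary to Theorem 1.1. With the capped steps (3.2), Theorem 3.1 gives $u_n\to0$.

*Remark* 4.1. Inside the proof in [17], $\gamma_0$ is chosen in terms of bounds for $F$ and $K$ on a ball. Such bounds need not exist in infinite dimensions. For example, $F(x)=(jx_j^{2j+1})_{j\ge1}$ is continuous and monotone on all of $\ell^2$, but it is unbounded on the closed unit ball.

*Example* 4.2. Let $\theta_n=(n+1)^{-b}$ with $b>0$, and let $\xi_n=(n+1)^{-a}$.

If $\beta_n\equiv\beta\in[0,1)$, then $\tau_n=1/(1-\beta)$. By Corollary 3.2, universal convergence holds exactly when $b<a\le1-b$.

If $\beta_n=(n^c-1)/(n+1)^c$ with $0<c<1$, then $\beta_n\to1$, and $\tau_n=(n+1)^c$ by Lemma 2.5. Universal convergence holds exactly when
$$b+2c<a\le1+c-b.$$

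*Example* 4.3. Let $\beta_n=(n-1)/(n+\alpha-1)$ with $\alpha>0$. Nesterov's sequence corresponds to $\alpha=3$.

If $\alpha>1$, Lemma 2.5 gives $\tau_n=(n+\alpha-1)/(\alpha-1)$. Conditions (C1)–(C3) then hold for
$$\theta_n=(\ln(n+2))^{-1/4},\qquad\xi_n=(n+2)^{-2}(\ln(n+2))^{-1/2}.$$
On the other hand, by Theorem 3.3, no positive steps give convergence to the solution of $(P_{200})$ when $\theta_n=(n+1)^{-b}$ with $b>0$.

If $\alpha\le1$, then $\beta_{n+1}\cdots\beta_m\ge n/m$ for $m>n\ge1$. Hence $\tau_n=+\infty$ for $n\ge1$, and this inertia cannot be used.

## 5. Table of Parameters

Table 1 specializes Theorem 3.3. In each row, $\theta_n\in(0,1]$ tends to zero and has bounded variation.

**Table 1.** Inertial parameters and the regularization they require.

| $\beta_n$ | $\tau_n$, $n\ge1$ | Universally convergent steps exist |
|---|---|---|
| constant $\beta\in[0,1)$ | $1/(1-\beta)$ | iff $\sum\theta_n^2=+\infty$ |
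| $(n^c-1)/(n+1)^c$, $0<c<1$ | $(n+1)^c$ | iff $\sum\theta_n^2/n^c=+\infty$ |
| $(n-1)/(n+\alpha-1)$, $\alpha>1$ | $(n+\alpha-1)/(\alpha-1)$ | iff $\sum\theta_n^2/n=+\infty$ |
| $(n-1)/(n+\alpha-1)$, $0<\alpha\le1$ | $+\infty$ | never |
| constant $\beta\ge1$ | $+\infty$ | never |

## 6. Conclusion

We have determined the nonnegative inertial sequences that the coupled Mann-type algorithm can use for all solvable Hammerstein inclusions with everywhere defined maximal monotone maps in Hilbert spaces. They are exactly those for which every $\tau_n$ is finite. For regularization parameters in $(0,1]$ that tend to zero with bounded variation, suitable steps exist exactly when $\sum\theta_n^2/\tau_n=+\infty$. A cap on the step, active only finitely often, removes the need for any boundedness assumption and corrects the theorem of [17]. These results concern convergence only, and we do not claim that larger inertia makes the method faster.
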